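# Differential approximation of the sum of weighted completion times with deadlines and unrestricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tasks with deadlines and weights of either sign are to be processed on one machine so that the sum of weighted completion times is minimum. Since the optimum may be zero or negative, we measure the error against the difference $W$ between the worst and the best feasible value. We give a polynomial algorithm that improves on the worst schedule by a constant fraction of $W$ (the constant we prove is $10^{-7}$). Unless P = NP, this fraction cannot be brought arbitrarily close to one in polynomial time. The obstacle lies in the size of the deadlines: when they are written in unary, error $\varepsilon W$ is attainable in quasi-polynomial time for every fixed $\varepsilon>0$.

*Keywords:* Scheduling; Single machine; Earliness; Differential approximation; Unsplittable flow

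## 1. Introduction

Tasks $1,\dots,n$, available at time zero, have positive integer processing times $p_j$, positive integer deadlines $d_j$, and integer weights $w_j$ of arbitrary sign. Problem $P$ asks for a nonpreemptive one-machine schedule, with idle time allowed, that meets all deadlines and minimizes $z=\sum_j w_jC_j$. It is strongly NP-hard (Lenstra et al. [11]). Writing $w_j=\alpha_j-\beta_j$ with $\alpha_j,\beta_j\ge0$ and adding a constant, one obtains the just-in-time problem $P'$ of minimizing $\sum_j(\alpha_jC_j+\beta_j(d_j-C_j))$.

Exact algorithms are due to Posner [12] for positive weights, and to Bard et al. [3] and Dell'Amico et al. [7] for the general case. The last paper also presents a heuristic, which it evaluates experimentally. What worst-case guarantee can an algorithm for $P$ have?

The usual ratio is of no help. It is undefined for $P$. For $P'$ it is NP-hard to decide whether the optimum is zero, since unit tasks with an earliness penalty can cut the horizon into the bins of a 3-partition instance. Unrestricted weights do, however, suggest a natural scale. Let $z^*$ and $z^\circ$ be the minimum and the maximum of $z$ over the feasible schedules, and let
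$$W=z^\circ-z^*.$$
Finding $z^\circ$ is again an instance of $P$, with the weights negated, and $W$ is the same for $P$ and $P'$. A schedule has *differential ratio* $c$ if $z\le z^\circ-cW$ (see Zemel [15] and Demange and Paschos [8]). We prove the following.

* A constant differential ratio can be guaranteed in polynomial time (Theorem 1).
* Ratio $1-\varepsilon$ can be guaranteed in time $D^{O(\varepsilon^{-1}\log^3D)}$ times a polynomial in the input length, where $D=\max_jd_j$ (Theorem 2).
* For some constant $\varepsilon_0>0$, ratio $1-\varepsilon_0$ cannot be guaranteed in polynomial time unless P = NP, even for positive weights (Theorem 3).

The closest earlier result we know is by Kacem and Paschos [10], who obtained differential ratio $(3-\sqrt5)/2$ for positive weights and one interval of machine unavailability. Sarto Basso and Strusevich [14] gave differential schemes for scheduling problems that reduce to half-product functions. We know of no differential guarantee with arbitrary deadlines, even for positive weights. Ordinary guarantees for that case, such as the $(4+\varepsilon)$-approximation of Cheung et al. [6], do not supply one, because $W$ can be arbitrarily small compared with $z^*$.

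We treat deadlines as capacities on a path, as has been done in covering form for min-sum scheduling (see Höhn et al. [9]). The new difficulty is that the objective becomes quadratic, with terms of both signs that may almost cancel. Section 2 sets up this representation. Sections 3, 4 and 5 contain the algorithm, the scheme and the hardness result, respectively.

We assume throughout that the instance is feasible and that $d_1\le\dots\le d_n=D$. We write $p(S)$ and $w(S)$ for the total length and weight of a set $S$, and $p[a,b]$ for $p_a+\dots+p_b$.

## 2. Slacks and keys

We first eliminate idle time. For a fixed task order the feasible completion times are described by integer difference constraints, so $z^*$ and $z^\circ$ are attained by integer schedules.

Start with $I=D-p[1,n]$. While $I>0$, create a dummy task of length $\lceil I/(n+1)\rceil$, weight zero and deadline $D$, and subtract its length from $I$. (Here $n$ is the original number of tasks.) This creates $O(n\log D)$ dummies. They fill exactly the $n+1$ idle gaps of any integer schedule, because each one in turn fits into the largest remaining gap. Hence $z^*$ and $z^\circ$ do not change.

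From now on, therefore, $p[1,n]=D$, so that $n\le D$ and a schedule is just a sequence. Define
$$s_k=d_k-p[1,k]\ge0,\qquad \rho_j=w_j/p_j,\qquad g_{ij}=w_jp_i-w_ip_j=p_ip_j(\rho_j-\rho_i).$$
We call $s_k$ the *slack* of position $k$. Moving $j$ from just after $i$ to just before $i$ decreases $z$ by $g_{ij}$. Thus, if $z_0$ is the value of the sequence $1,\dots,n$,
$$z_0-z(\sigma)=\sum\{g_{ij}: i<j,\ j\text{ precedes }i\text{ in }\sigma\}.\tag{1}$$

**Definition 1.** A *key vector* $\kappa$ gives each task a real key $\kappa_j\in(0,j]$. The sequence $\sigma(\kappa)$ lists the tasks by nondecreasing key, with ties broken by index. Task $j$ *crosses* position $k$ if $\kappa_j\le k<j$. The *load* of $k$ is the total length of the tasks crossing it. The vector is *admissible* if the load of each $k$ is at most $s_k$.

Note that raising keys preserves admissibility.

**Lemma 1.** *(a) If $\kappa$ is admissible, then $\sigma(\kappa)$ is feasible.*

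*(b) Given a feasible sequence, let $a_j$ be the least index among $j$ and the tasks following it. The sequence equals $\sigma(\kappa)$ for an admissible $\kappa$ with distinct keys $\kappa_j\in(a_j-1,a_j)$.*

**Proof.** (a) A task preceding $k$ either has a smaller index or crosses $k$. Hence $C_k\le p[1,k]+s_k=d_k$.

(b) The $a_j$ are nondecreasing along the sequence, so the keys can be chosen increasing along it. A task $j>k$ then crosses $k$ exactly when it precedes the last of the tasks $1,\dots,k$. That last task ends at time $p[1,k]$ plus the load of $k$, and its deadline is at most $d_k$. □

The next lemma is our means of dealing with cancellation. It rests on the degree-two case of Markov's bound on the derivative of a polynomial.

**Lemma 2.** *Let $\kappa$ be a key vector and let $S_1,\dots,S_m$ be disjoint sets of tasks, each supplied with alternative keys. Suppose that switching any collection of the sets to their alternative keys gives an admissible vector. Let $\Delta_r$ be the change in $z$ when only $S_r$ is switched. Then one can find in polynomial time two feasible sequences whose values differ by at least $\frac18\sum_r|\Delta_r|$. In particular, $\sum_r|\Delta_r|\le8W$.*

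**Proof.** Keep only the sets with $\Delta_r>0$, or only those with $\Delta_r<0$, whichever carry at least half of $\sum|\Delta_r|$. The order of two tasks depends only on their own keys. So $z$ is a multilinear polynomial $f$ of degree at most two in the 0–1 switching variables. For $\phi(t)=f(t,\dots,t)$ we have
$$\sum_r\Delta_r=\phi'(0)=4\Big(\phi(\tfrac12)-\tfrac34\phi(0)-\tfrac14\phi(1)\Big).$$
Hence $\phi(\frac12)$ differs from $\phi(0)$ or from $\phi(1)$ by at least $\frac14|\sum\Delta_r|$. By multilinearity, the coordinates of $(\frac12,\dots,\frac12)$ can be rounded one at a time without decreasing this difference. □

## 3. Approximation algorithm

The algorithm builds a list $\mathcal L$ of feasible sequences and returns the best one. Let $R$ be the difference between the largest and the smallest value in the final list. The output has $z\le z^\circ-R$, so it is enough to ensure that $W=O(R)$.

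### 3.1. Jumps

A *jump* is a pair $(j,a)$ with $a<j$ and $p_j\le b(j,a)$, where $b(j,a)=\min_{a\le k<j}s_k$. It *uses* the positions $a,\dots,j-1$. A *plan* is a set of jumps $(j,a_j)$, at most one per task, such that the tasks using any position $k$ have total length at most $s_k$. Shortening or deleting jumps turns a plan into a plan.

**Lemma 3.** *Given nonnegative profits for the jumps, a plan with at least $1/13$ of the maximum profit can be found in polynomial time.*

**Proof.** This is an instance of unsplittable flow on a path with bag constraints, where the jumps of one task form a bag. For the jumps with $p_j\le b/2$, Chakaravarthy et al. [5] give a 9-approximation that respects the bags.

Represent each other jump by a rectangle whose horizontal extent is its path and whose vertical extent is $(b-p_j,b)$. Bonsma et al. [4, Section 4] find a maximum-profit family of disjoint such rectangles in polynomial time. They show that it respects the capacities, and that it has at least $1/4$ of the profit of any set of these jumps that respects the capacities.

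Two such jumps of the same task both use position $j-1$, and both have $b\in[p_j,2p_j)$. Their rectangles therefore overlap, so the family also respects the bags. The better of the two solutions is a 13-approximation. □

Consider a plan with set $J$ of jumping tasks. A vector $\kappa$ with distinct keys is a *base* for the plan if $\kappa_j=j$ for all $j\in J$, and if $\kappa$ remains admissible however these keys are replaced by values in $(a_j-1,j]$. Let $h_j^\kappa$ be the largest absolute change in $z$ caused by so replacing the key of $j$ alone.

To *probe* $\kappa$ is to apply Lemma 2 to these maximizing replacements and to add the two sequences to $\mathcal L$. Probing ensures that
$$\sum_{j\in J}h_j^\kappa\le8R.\tag{2}$$
If $S$ is a set of consecutive tasks of $\sigma(\kappa)$ with keys in $(a_j-1,j)$, then $j$ can be placed on either side of $S$. Hence
$$\Big|\sum_{i\in S}g_{ij}\Big|\le2h_j^\kappa.\tag{3}$$

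The *identity* vector $\kappa_i=i$ is a base for every plan. For it, $h_j^\kappa$ equals
$$h_j=h_j(a_j)=\max_{a_j\le a\le j}\Big|\sum_{i=a}^{j-1}g_{ij}\Big|.$$
Let $H$ be the maximum of $\sum_jh_j(a_j)$ over all plans.

### 3.2. An upper bound on $W$

The quantity $H$ ignores the interaction between jumps. We show that the rest of $W$ is accounted for by interactions near the landing points.

Cut $1,\dots,n$ into *segments* from left to right. The segment $U$ starting at $c$ ends at the largest $e$ for which $q_U=p[c+1,e]\le s_c/7$. For $k\in U$,
$$s_k\ge d_c-p[1,e]=s_c-q_U\ge6q_U.\tag{4}$$
If $a\le c$ and $i>e$, the maximality of $e$ gives
$$s_a\le s_c+p[a+1,c]\le7\,p[a,i].\tag{5}$$

Giving tasks of $U$ new keys greater than $c-1$ loads only positions in $U$, each by at most $q_U$. By (4), all segments can therefore be permuted at will. Sorting every segment by increasing $\rho$, and then by decreasing $\rho$, yields two feasible sequences whose values differ by
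$$A=\sum_U\ \sum_{i,j\in U,\ i<j}|g_{ij}|.$$

**Definition 2.** Let $(j,a)$ be a jump with $a$ in the segment $[c,e]$ and $j>e$. An *escort* of the jump is a set $I\subseteq[a,e]$ such that
$$p_j+p(I\cap(k,e])\le s_k\qquad(a\le k\le e).$$
Its *value* is $\sum_{i\in I}|g_{ij}|$. Let $u_j(a)$ be the largest value of an escort, with $u_j(a)=0$ if $j\le e$. Let $V$ be the maximum of $\sum_ju_j(a_j)$ over all plans.

Finding a best escort amounts to choosing a maximum-weight set of jobs that can all be on time on one machine. Job $i$ has length $p_i$, weight $|g_{ij}|$ and due date $\min_{a\le k<i}(s_k-p_j)$, with no due date for $i=a$. Sahni's approximation scheme [13] for that problem thus gives an escort of value at least $u_j(a)/2$ in polynomial time.

**Lemma 4.** $W\le2(22H+A+2V)$.

**Proof.** We show that $|z_0-z(\sigma)|\le22H+A+2V$ for every feasible $\sigma$. Take the $a_j$ of Lemma 1(b). The pairs $(j,a_j)$ with $a_j<j$ form a plan. Let $I_j$ be the set of tasks in $[a_j,j)$ that precede $j$. By (1),
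$$z_0-z(\sigma)=\sum_j\sum_{i=a_j}^{j-1}g_{ij}-\sum_j\sum_{i\in I_j}g_{ij}.$$
The first term has absolute value at most $H$.

Every $i\in I_j$ satisfies $a_i\le a_j<i$. Consequently
$$p_j+p(I_j\cap(k,n])\le s_k\qquad(a_j\le k<j),\tag{6}$$
and in particular $p(I_j)\le s_{a_j}$.

For $i\in I_j$ put $X_{ij}=p[a_j,i]$, and call the pair $(i,j)$ *far* if $s_{a_j}\le7X_{ij}$. Direct expansion shows that
$$X_{ij}\,g_{ij}=p_i\sum_{t=a_j}^{i}g_{tj}-p_j\sum_{t=a_j}^{i}g_{ti},$$
so $|g_{ij}|\le(2p_ih_j+p_jh_i)/X_{ij}$. We sum this bound over the far pairs.

* For fixed $j$, we have $\sum_ip_i/X_{ij}\le7p(I_j)/s_{a_j}\le7$.
* For fixed $i$, let $a$ be the largest $a_j$ among the far pairs $(i,j)$. All these tasks $j$ cross $a$, so their total length is at most $s_a\le7p[a,i]$. Each has $X_{ij}\ge p[a,i]$. Hence $\sum_jp_j/X_{ij}\le7$.

The far pairs thus contribute at most $21H$.

In any other pair, by (5), task $i$ lies in the segment of $a_j$ or in the next one. The pairs with $i$ and $j$ in the same segment contribute at most $A$. By (6), the remaining members of $I_j$ form an escort of $(j,a_j)$ and an escort of $(j,c')$, where $c'$ is the start of the next segment. The shortened jumps $(j,c')$ also form a plan, so these pairs contribute at most $2V$. □

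### 3.3. Using the escorts

Escorts of different jumps may share tasks and compete for slack. Nevertheless, a constant fraction of their total value can be turned into a difference between feasible sequences.

**Lemma 5.** *Given a plan in which every jump $(j,a_j)$ is supplied with an escort of value $\tilde u_j$, one can extend $\mathcal L$ in polynomial time so that $\sum_j\tilde u_j\le50176\,R$.*

**Proof.** Probe the identity base for the plan, so that $\sum h_j\le8R$. Let $U_j$ be the segment containing $a_j$. Call a jump *tight* if $p_j>s_k-3q_{U_j}$ for some $k\in U_j$ with $k\ge a_j$, and *loose* otherwise. Keep only the type with the larger total value, and let $J$ be its set of tasks.

For a position $k$ in a segment $U$, let $Y(k)$ consist of the tasks $j\in J$ that lie to the right of $U$ and have $a_j\le k$. This set grows with $k$ within $U$, and $p(Y(k))\le s_k$. In each of the two cases below we specify a set $Y_j\subseteq J\setminus\{j\}$ for every $j\in J$.

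Independently, mark each segment with probability $1/2$ and sample each task of $J$ with probability $1/4$. Call $j$ *active* if it is sampled, $U_j$ is marked, and the segment containing $j$ is unmarked. Let $\xi_j$ be the sampled fraction of the length of $Y_j$, with $\xi_j=0$ if $Y_j$ is empty. Call $j$ *lucky* if it is active and $\xi_j\le1/2$.

The total value of the lucky tasks is at least
$$\sum_{j\in J}\tilde u_j\,\mathbf 1[j\text{ active}]\,(1-2\xi_j).$$
This expression has expectation at least $\frac1{32}\sum_J\tilde u_j$, and it is a polynomial of degree at most four in the random choices. By the method of conditional expectations, we can fix an outcome in which the lucky tasks have value at least $\frac1{32}\sum_J\tilde u_j$.

We shall construct a base $\kappa$ for the plan of lucky jumps such that every lucky $j$ satisfies
$$\tilde u_j\le96h_j^\kappa+2h_j.\tag{7}$$
Probing $\kappa$ then bounds the lucky value by $98\cdot8R=784R$, and the lemma follows since $2\cdot32\cdot784=50176$.

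The base differs from the identity only within the segments $U_j$ of lucky tasks. These segments are marked, so they contain no lucky task. Hence a lucky jump that uses a position $k$ of such a segment belongs to a sampled member of $Y(k)$. Below, $U_j=[c,e]$ and $q=q_{U_j}$.

*Case 1: the jumps are loose.* Let $k^*$ be the first $k\in U_j$ with $p(Y(k))>s_k-q$, and put $Y_j=Y(k^*)\setminus\{j\}$. If there is no such $k$, put $Y_j=\emptyset$.

When $k^*$ exists we have $p(Y_j)>2q$. This follows from looseness if $k^*\ge a_j$, and from (4) otherwise. So if $j$ is lucky, each $Y(k)$ with $k^*\le k\le e$ contains unsampled tasks of total length at least $q$. In all cases the lucky jumps therefore leave at least $q$ units of slack at every position of $U_j$, and this segment may be rearranged freely.

Several lucky tasks may land in the segment, so we choose a rearrangement that does not depend on $j$. For $a\in[c,e]$ let
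$$\delta(a)=\min_\mu\sum_{i=a}^ep_i|\rho_i-\mu|,$$
which is nonincreasing in $a$. Set $c_0=e$. As long as possible, let $c_{t+1}$ be the largest index in the segment with $\delta(c_{t+1})>4\delta(c_t)$. For each $t\ge1$, give the tasks in $[c_t,c_{t-1})$ distinct keys in $(c_t-1,c_t)$, in order of $\rho$.

Put $F(a)=\sum_{i=a}^e|g_{ij}|$ and $G(a)=|\sum_{i=a}^eg_{ij}|$. If $\mu$ attains $\delta(a)$, then $p[a,e]\,|\mu-\rho_j|\le\delta(a)+G(a)/p_j$. Therefore
$$p_j\delta(a)\le F(a)\le2p_j\delta(a)+G(a).\tag{8}$$

Let $t$ be the largest index with $c_t\ge a_j$, so that $\delta(a_j)\le4\delta(c_t)$. We claim that $p_j\delta(c_t)\le12h_j^\kappa$. This is clear for $t=0$, since $\delta(e)=0$.

For $t\ge1$, the sorted tasks of $[c_t,c_{t-1})$ form two consecutive runs, on each of which $g_{ij}$ has constant sign. The tasks of $[c_{t-1},e]$ are also consecutive. By (3) and (8),
$$p_j\delta(c_t)\le4h_j^\kappa+F(c_{t-1})\le6h_j^\kappa+2p_j\delta(c_{t-1})\le6h_j^\kappa+\tfrac12p_j\delta(c_t),$$
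which proves the claim. Finally, $\tilde u_j\le F(a_j)\le8p_j\delta(c_t)+2h_j$, which gives (7).

*Case 2: the jumps are tight.* No two of them land in the same segment. Indeed, suppose that $j$ and $j'$ do, and that they are tight at $k\le k'$ respectively. Both use $k'$, while $p_j>3q$ by (4) and $p_{j'}>s_{k'}-3q$. This overloads $k'$.

Hence the tasks of $Y_j=Y(e)\setminus\{j\}$ use every position of $U_j$. With $y=p(Y_j)$, we have $p_j+y\le s_k$ for $a_j\le k\le e$.

Split the escort, in index order, into three parts: its longest final part $I''$ of length at most $y/2$, the preceding task $i_0$ if there is one, and the rest $I'$. Any set $S$ contained in $I'$ or in $I''$ satisfies
$$p_j+y/2+p(S\cap(k,e])\le s_k\qquad(a_j\le k\le e).\tag{9}$$
This is immediate if $p(S\cap(k,e])\le y/2$. Otherwise $S\subseteq I'$, and the part of the escort beyond $k$ also contains $I''\cup\{i_0\}$, whose length exceeds $y/2$. Then (9) follows from Definition 2.

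We have $|g_{i_0j}|\le2h_j$ by (3). Dividing $I'$ and $I''$ according to the sign of $g_{ij}$, we thus find a set $S$ satisfying (9) with $|\sum_{i\in S}g_{ij}|\ge(\tilde u_j-2h_j)/4$.

If $j$ is lucky, give the tasks of $S$ distinct keys in $(a_j-1,a_j)$. The other lucky jumps load $U_j$ by at most $y/2$, so (9) shows that we obtain a base. The tasks of $S$ are now consecutive, and (3) gives $\tilde u_j\le8h_j^\kappa+2h_j$. □

### 3.4. The procedure

**Procedure SPREAD**

*Step 0.* Add the dummy tasks, and compute the slacks and the segments.

*Step 1.* Put in $\mathcal L$ the two sequences with all segments sorted by increasing and by decreasing $\rho$.

*Step 2.* Apply Lemma 3 with profits $h_j(a)$, and probe the identity base for the resulting plan.

*Step 3.* For each jump that leaves its segment, compute an escort of at least half the maximum value. Apply Lemma 3 to these jumps, with the escort values as profits, and then apply Lemma 5.

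*Step 4.* Return the best sequence in $\mathcal L$, treating the dummies as idle time.

**Theorem 1.** *SPREAD runs in polynomial time and returns a feasible schedule with $z\le z^\circ-10^{-7}W$.*

**Proof.** Steps 1, 2 and 3 ensure, respectively, that $A\le R$, that $H\le104R$, and that $V\le26\cdot50176R$. Lemma 4 then gives $W\le10^7R$. □

## 4. Approximation scheme

We show that some nearly optimal sequence has a short description at every position. Grouping paths by a central position and discarding a few of each group to make room is an idea from the scheme of Bansal et al. [2] for unsplittable flow. What is needed here in addition is to charge the quadratic error to $W$. We assume $D\ge2$.

**Lemma 6.** *For every integer $M\ge2$ there is an admissible key vector of value at most $z^*+24W/M$ such that the tasks crossing any one position have only $O(M\log^3D)$ distinct keys.*

**Proof.** Start from the keys $\kappa$ that Lemma 1(b) gives for an optimal sequence. The *centre* of a task with $a_j<j$ is the unique position in $[a_j,j-1]$ that is divisible by the highest power of two. A *group* consists of the tasks with a given centre and a given value of $\lfloor\log_2p_j\rfloor$. Its *span* is the union of their ranges $[a_j,j-1]$.

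If the centre is an odd multiple of $2^r$, every position of the span is at distance less than $2^r$ from it. For given $r$, at most one such centre is that close to a given position. So each position lies in $O(\log^2D)$ spans.

*Making room.* Number the members of each group by increasing key. Let $S_\theta$ collect, from all groups, the tasks whose number is congruent to $\theta$ modulo $M$. To *drop* a task is to raise its key to its index. By Lemma 2, dropping one of the $M$ sets $S_\theta$ increases $z$ by at most $8W/M$. Let $\kappa'$ and $\sigma'$ be the resulting keys, which are still distinct, and the resulting sequence.

*Forming cells.* Fix a group with centre $m$. Let $t$ be the time at which $\sigma'$ completes the tasks with key at most $m$. These include all undropped members of the group.

Divide the undropped members, in key order, into *cells*. For a cell $B$, let $t_1$ and $t_2$ be the start of its first task and the end of its last task in $\sigma'$. Let $r$ be the number of members of the group, dropped or not, that are numbered before its first task. Begin each cell with one task, and extend it as long as the extended cell satisfies
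$$|B|\le\tfrac12\lfloor r/M\rfloor\qquad\text{and}\qquad t_2-t_1\le(t-t_2)/M.\tag{10}$$

If the first condition stops a cell, then $4|B|>r/M$, so $r$ grows by a factor of at least $1+1/(4M)$ at the next cell. If the second condition stops it, the positive integer $t-t_1$ shrinks by a factor of at least $1+1/M$ within two cells. Each group therefore has $O(M\log D)$ cells. We regard every task not yet in a cell as a cell by itself.

*Collapsing cells.* Independently in each cell $B$, choose a representative $i$ with probability $p_i/p(B)$, and give all tasks of $B$ the key $\kappa'_i$. The members of a group still cross only positions in its span, so the bound on the number of distinct keys holds.

To check admissibility, fix a position $k$ and a group with centre $m$ and lengths in $[2^b,2^{b+1})$. Collapsing can add to the load of $k$ only if $k<m$, and only through the one cell $B$ of the group that has keys on both sides of $k$. By (10), the addition is less than $2^{b+1}|B|\le2^b\lfloor r/M\rfloor$. The $r$ members numbered before $B$ all crossed $k$ under $\kappa$, and at least $\lfloor r/M\rfloor$ of them were dropped. So no load exceeds its value under $\kappa$.

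*The cost of collapsing.* Up to a constant, $z$ is the sum of $p_iw_j$ over the pairs with $i$ before $j$. Let $\bar\rho_B=w(B)/p(B)$. For $j\in B$, let $L_j$ be the total length of the tasks outside $B$ that precede $j$ in $\sigma'$. Since representatives are independent, the expected change due to pairs in different cells is
$$\sum_B\sum_{j\in B}p_j(\bar\rho_B-\rho_j)L_j=-\sum_B\sum_{j\in B}p_j(\rho_j-\mu_B)(L_j-\bar L_B).$$
Here $\bar L_B$ is the length-weighted mean of the $L_j$ in $B$, and the numbers $\mu_B$ are arbitrary. Note that $|L_j-\bar L_B|\le t_2-t_1-p(B)$.

The change due to pairs within $B$ is $\sum_{j\in B}w_j\eta_j$, where $\eta_j$ is the change in the length of the part of $B$ that precedes $j$. We have $|\eta_j|\le p(B)$ and $\sum_{j\in B}p_j\eta_j=0$, so $w_j$ may be replaced in this sum by $p_j(\rho_j-\mu_B)$.

Cells with one task contribute nothing. By (10), each other cell contributes at most
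$$(t_2-t_1)\sum_{j\in B}p_j|\rho_j-\mu_B|\le\frac1M\sum_{j\in B}p_j|\rho_j-\mu_B|\,(t-t_2).\tag{11}$$

Choose $\mu_B$ to be the total weight divided by the total length of the tasks that $\sigma'$ processes in $(t_2,t]$. By raising the key of $j\in B$ alone, we can place $j$ immediately before or immediately after these tasks, because $j>m$. The two resulting values differ by exactly $p_j|\rho_j-\mu_B|(t-t_2)$. One of the two moves therefore changes $z$ by at least half this amount in absolute value.

Any collection of such moves is admissible. By Lemma 2, applied at $\kappa'$, the sum of (11) over the cells is at most $16W/M$. Hence some choice of representatives has value at most $z^*+24W/M$. □

**Theorem 2.** *For every $\varepsilon\in(0,1)$, a feasible schedule with $z\le z^*+\varepsilon W$ can be found in time $D^{O(\varepsilon^{-1}\log^3D)}$ times a polynomial in the input length.*

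**Proof.** Take $M=\lceil24/\varepsilon\rceil$ in Lemma 6, and fix $k$. A task $j>k$ that does not cross $k$ follows all of $1,\dots,k$. The tasks that cross $k$ and share a key are consecutive, since ties are broken by index. So, for every $k$, tasks $1,\dots,k$ occupy a union of at most $K=O(\varepsilon^{-1}\log^3D)$ time intervals.

The best schedule with this property is found by dynamic programming. A state is a pair $(k,X)$, where $X$ is a union of at most $K$ subintervals of $(0,D]$ with integer endpoints. Its value is the least cost of a feasible schedule of tasks $1,\dots,k$ that occupies exactly $X$. A transition places task $k+1$ on an interval disjoint from $X$ that ends by $d_{k+1}$. There are $D^{O(K)}$ states and transitions. □

## 5. Inapproximability

The proof of Lemma 6 pays for the number of different scales of task length. We now show that many scales make the problem hard, by giving each edge and each vertex of a graph a scale of its own.

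**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial algorithm for $P$ guarantees $z\le z^*+\varepsilon_0W$. This holds even if all weights are positive and $D=p[1,n]$.*

**Proof.** Unless P = NP, maximum independent set in cubic graphs cannot be approximated within some constant factor greater than one (Alimonti and Kann [1]). Take a cubic graph with vertices $1,\dots,\nu$, edges $1,\dots,m$ and independence number $\iota$. Then $m=3\nu/2$ and $\iota\ge\nu/4$. Put
$$n=m+5\nu+1,\qquad B=2n^2,\qquad x_e=B^e,\qquad y_v=B^{m+v}.$$

In index order, the tasks are as follows. First comes one gate for each edge $e=1,\dots,m$. Then, for each vertex $v=1,\dots,\nu$, comes a block of three tokens, a toll and a mover. One final task closes the list. The deadlines are defined through the slacks.

| Task | Length | Weight | Slack |
|---|---|---|---|
| gate of $e$ | $1$ | $-1/x_e$ | $3x_e/2$ |
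| token $(v,e)$, for each edge $e$ at $v$ | $x_e$ | $-1/y_v$ | $3y_v/2$ |
| toll of $v$ | $2y_v$ | $2/y_v$ | $3y_v/2$ |
| mover of $v$ | $y_v$ | $0$ | $3y_v/2$ |
| final task | $By_\nu$ | $0$ | $0$ |

The deadlines are nondecreasing integers, and $D=p[1,n]$. All numbers have polynomially many bits. Multiplying the weights by $y_\nu$ makes them integers; we argue with the unscaled weights.

A task $j$ can precede a task $i<j$ only if $p_j\le s_i$. This has three consequences:

* Tolls and the final task overtake nothing.
* A mover overtakes only tasks of its own block.
* A token $(v,e)$ can overtake the gate of $f$ only if $f\ge e$.

For each inversion that remains possible, $g_{ij}$ is within $4/B$ of the following nominal value:

* $+1$ when a token $(v,e)$ precedes the gate of $e$;
* $+1$ when the mover of $v$ precedes a token of $v$;
* $-2$ when the mover of $v$ precedes the toll of $v$;
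* $0$ in all other cases.

Let $\Gamma(\sigma)$ be the sum of the nominal values of the inversions of $\sigma$. By (1), $|z_0-z(\sigma)-\Gamma(\sigma)|\le1$.

At most one of the two tokens of an edge can precede its gate, since $2x_e>3x_e/2$. A mover that precedes one of its tokens also precedes its toll. So each mover contributes between $-2$ and $1$ to $\Gamma$, and it contributes $1$ only if it precedes all three of its tokens. In that event none of these tokens precedes a gate. It follows that $-2\nu\le\Gamma\le m+\nu$, and so $W\le5\nu$.

Let $S$ be the set of vertices whose movers contribute $1$, and let $e(S)$ be the number of edges inside $S$. The gates of these edges contribute nothing, so $\Gamma\le m-e(S)+|S|$. Deleting one end of each edge inside $S$ gives an independent set of size at least $\Gamma-m$.

Conversely, let $S$ be independent. For each edge $e$, choose an end $v\notin S$ and put token $(v,e)$ just before the gate of $e$. For each $v\in S$, put the mover of $v$ at the front of its block. The load at the gate of $e$ is at most $x_1+\dots+x_e\le3x_e/2$. The load in block $v$ is at most $y_v+x_1+\dots+x_m\le3y_v/2$. This sequence is therefore feasible, and it has $\Gamma=m+|S|$.

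Thus a schedule with $z\le z^*+E$ yields an independent set of size at least $\iota-2-E$. For $E=\varepsilon_0W\le20\varepsilon_0\iota$ and small $\varepsilon_0$, this contradicts [1] unless P = NP. (Graphs of bounded size are solved by enumeration.)

Finally, replacing each $w_j$ by $w_j+\lambda p_j$ leaves every $g_{ij}$ unchanged. By (1) it also leaves all differences between values unchanged, and for large $\lambda$ it makes the weights positive. □

When the two penalties of each task are comparable, the last two results carry over to the ordinary ratio for $P'$.

**Corollary 1.** *Consider the instances of $P'$ with $\beta_j/r\le\alpha_j\le r\beta_j$ for all $j$, where $r\ge1$ is fixed.*

*(a) A schedule within a factor $1+\varepsilon$ of the optimum can be found within the time bound of Theorem 2.*

*(b) For $r=2$ there is no polynomial time approximation scheme unless P = NP.*

**Proof.** (a) The cost of task $j$ always lies between $\min(\alpha_j,\beta_j)d_j$ and $r$ times this amount. So $W$ is at most $r$ times the optimum, and we apply Theorem 2 with $\varepsilon/r$.

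(b) In the table above, put $\beta_j=2|w_j|$ and $\alpha_j=\beta_j+w_j$. The product $|w_j|d_j$ is at most 2 for gates and tokens, and at most 8 for tolls. Every schedule therefore costs at most $3\sum|w_j|d_j\le51\nu$. A factor $1+\varepsilon$ would give $E\le51\varepsilon\nu$ in the proof of Theorem 3. □

## 6. Conclusion

Measured against the range of its objective, problem $P$ can be approximated within a constant in polynomial time, but not arbitrarily well unless P = NP. With deadlines in unary it admits a quasi-polynomial scheme. The exponentially large deadlines in our reduction are therefore unavoidable, unless every problem in NP can be solved in quasi-polynomial time.

The algorithms serve to classify the problem and are not meant for computation. We have not tried to optimize the constant of Theorem 1, and the best achievable ratio remains open. It also remains open whether, for each fixed $\varepsilon$, error $\varepsilon W$ can be reached in time polynomial in $D$ and the input length.
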